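# Thompson Sampling with Probabilistically Triggered Arms: Logarithmic Regret Is Equivalent to Logically Consistent Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-armed bandit with probabilistically triggered arms, the outcomes of a round may influence which outcomes are observed. We ask which triggering functions give combinatorial Thompson sampling (CTS) logarithmic regret for all independent arms and all Lipschitz rewards. The answer is a fixed-point condition, which coincides with the logical consistency of classical processes without causal order. For monotone rewards and binary outcomes, the answer is a one-sided form of this condition.

The usual requirement, that no arm influences its own triggering, is not enough. With two arms that are each triggered with probability $1/2$ whatever the outcomes, the regret can be $\Omega(T^a)$ for any $a<1/3$. For every triggering function that meets the usual requirement, we determine the worst regret exponent over rewards. We also show that inconsistent triggering can cost every uniformly good policy a factor nearly linear in the triggering set size, and that a thinned CTS nearly matches this lower bound.

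## 1 INTRODUCTION

A learner in a multi-armed bandit must balance trying uncertain arms against playing the arm that looks best. Any uniformly good policy pays logarithmic regret for this [1], and Thompson sampling [2] pays no more [3, 4].

In the combinatorial multi-armed bandit (CMAB), an action is a set of base arms, called a super arm. Wang and Chen [5] proved logarithmic regret for combinatorial Thompson sampling (CTS), which keeps a separate Beta posterior for each base arm. Perrault et al. [6] showed that, for independent arms, the leading term depends only polylogarithmically on the size of a super arm.

With probabilistically triggered arms [7], the observed set is random. In the formulation of [8], it is drawn from a known triggering function $D^{\rm trig}(S,X)$ of the super arm $S$ and the entire outcome vector $X$. The analysis of the upper confidence bound policy CUCB in [8] asks only that triggering leave each arm's mean unbiased. Hüyük and Tekin [9] adopt the same triggering function and give an $O(\sum_i\log T/(p_i\Delta_i))$ bound for CTS, with independent arms and Lipschitz rewards that need not be monotone. Perrault [10] states the unbiasedness requirement explicitly and sharpens the leading term under a stronger smoothness condition. Sharper bounds are also known for cascading bandits [11].

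CTS never uses the triggering function when it updates its posteriors. For which triggering functions is this harmless? Independence of the arms does not settle the question, because selection can make independent outcomes dependent without biasing any of them.

Our answer is a condition from the foundations of physics. Following [12], Baumeler and Wolf [13, 14] characterized the classical channels that can be closed into a loop without causing a grandfather paradox, and called them *logically consistent*. To our knowledge, this notion has not been connected with bandits before.

Other failures of Thompson sampling are known. Zhang and Combes [15] obtain nearly linear minimax regret for CTS on instances that depend on the horizon, whereas our instances are fixed. Fan and Glynn [16] show that misspecified bandit algorithms can suffer polynomial regret by underestimating the best arm early. Our polynomial lower bound uses that mechanism.

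Our contributions are as follows.

- We characterize the triggering functions under which CTS always has logarithmic regret (Theorem 1).
- For each unbiased triggering function and outcome distribution, we find the worst regret exponent (Theorems 2 and 3).
- We bound what inconsistency can cost any uniformly good policy, and give a variant of CTS that nearly attains this bound (Theorem 4).

It follows that Theorem 1 of [9] and the Beta case of Theorem 1 of [10], read with a general triggering function, need an additional hypothesis. Cascading bandits and the independent cascade model satisfy it, so these applications are unaffected.

Sections 2 and 3 give the model and the algorithm. Section 4 contains the regret analysis, Section 5 works out examples, and Section 6 concludes. The supplemental document proves the lemmas and Theorem 4.

## 2 PROBLEM FORMULATION

We use the model and notation of [9]. There are $m$ base arms and a family $\mathcal I\subseteq2^{[m]}$ of super arms. Outcomes lie in $\mathcal X$, which is either $[0,1]$ or $\{0,1\}$. Round $t$ has three steps.

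- The learner picks $S(t)\in\mathcal I$.
- A fresh vector $X(t)\sim D$ is drawn. The triggered set $S'(t)\supseteq S(t)$ equals $A$ with probability $\kappa_{S(t)}(A\mid X(t))$.
- The learner sees $X_i(t)$ for $i\in S'(t)$ and earns $R(S'(t),X(t))$.

The measurable *kernels* $\kappa_S$ make up the triggering function. Only $D$ is unknown. Let $\mu$ be its mean, let $p_i^S$ be the probability that $S$ triggers $i$, and let $\tilde S=\{i:p_i^S>0\}$.

**Assumption 1.** $D=D_1\times\cdots\times D_m$.

**Assumption 2.** The expected reward of $S$ is a function $r(S,\mu)$.

**Assumption 3.** $|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in\tilde S}|\theta_i-\theta_i'|$ for all $S,\theta,\theta'$.

We call $r$ *monotone* if it is nondecreasing in each $\theta_i$. It satisfies the *triggering probability modulated* (TPM) condition of [8] at $\mu$ if $|r(S,\theta)-r(S,\mu)|\le B\sum_ip_i^S|\theta_i-\mu_i|$ for all $S,\theta$.

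Fix an optimal super arm $S^*$. Put $r^*=r(S^*,\mu)$, $\tilde k^*=|\tilde S^*|$, $\tilde K=\max_S|\tilde S|$, $p_i=\min_{S:i\in\tilde S}p_i^S$ and $p^*=\min_ip_i$. If $i$ is never triggered, set $p_i=1$.

Let $\Delta_S=r^*-r(S,\mu)$, with smallest positive value $\Delta_{\min}$ and largest value $\Delta_{\max}$. Let $\Delta_i$ be the smallest positive $\Delta_S$ with $i\in\tilde S$, or $\infty$ if there is none. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{S(t)}$.

**Definition 1.** For $y,z\in\mathcal X^m$, let
$$F_S(y,z)=\sum_{A\subseteq[m]}\kappa_S(A\mid z_A,y_{A^c}),$$
where $(z_A,y_{A^c})$ agrees with $z$ on $A$ and with $y$ elsewhere. The kernel $\kappa_S$ is

- *unbiased* if $F_S(y,z)=1$ whenever $y$ and $z$ differ in one coordinate;
- *subconsistent* if it is unbiased and $F_S(y,z)\le1$ whenever $z\le y$ coordinatewise;
- *consistent* if $F_S(y,z)=1$ for all $y,z$.

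Imagine that arm $i$ outputs $z_i$ when triggered and $y_i$ otherwise. The outcomes and the triggered set then determine each other. For a deterministic kernel, $F_S$ counts the solutions of this loop, and consistency says that there is always exactly one. For finite $\mathcal X$, consistency is the condition in [13, Theorem 2].

If $y$ and $z$ differ only at $i$, then $F_S(y,z)=\Pr[i\in S'\mid z]+\Pr[i\notin S'\mid y]$. So a kernel is unbiased exactly when $\Pr[i\in S'\mid x]$ does not depend on $x_i$. This is the requirement $\mathbb E[X_i\mid i\in S']=\mu_i$ of [8], imposed for every product distribution.

Two kinds of kernels are consistent.

**(C1)** Suppose that $\kappa_S(A\mid x)$ depends only on $x_A$, so that outcomes are missing at random [17]. Then $F_S(y,z)=\sum_A\kappa_S(A\mid z)=1$. This covers every process that chooses the next arm, or stops, using only the outcomes already revealed and independent randomness.

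**(C2)** Suppose that $\kappa_S$ is unbiased and always triggers a fixed set $A_0$ together with at most one more arm. For $i\notin A_0$, the probability $\kappa_S(A_0\cup\{i\}\mid x)$ does not depend on $x_i$. Every term of $F_S$ can therefore be evaluated at $(z_{A_0},y_{A_0^c})$, and the terms sum to $1$.

Our polynomial lower bounds need only two super arms. A *test instance* for $\kappa_S$ adds a base arm $0$ and takes $\mathcal I=\{S,\{0\}\}$. The *idle* super arm $\{0\}$ triggers only itself and pays a constant. The super arm $S$ pays $w\cdot X$ for a vector $w$ supported on $\tilde S$. With a product distribution, Assumptions 1–3 hold, and $r$ is monotone if $w\ge0$.

## 3 THE LEARNING ALGORITHM

We study CTS exactly as in [9]. Given $X(t)$, let $Y_i(t)\sim\mathrm{Bernoulli}(X_i(t))$ be independent of each other and of $S'(t)$.

**Algorithm 1 (CTS).** Start with $a_i=b_i=1$ for all $i$. In round $t$:

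1. Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$ independently.
2. Play $S(t)\in\arg\max_{S\in\mathcal I}r(S,\theta(t))$.
3. For each $i\in S'(t)$, add $Y_i(t)$ to $a_i$ and $1-Y_i(t)$ to $b_i$.

We call these Beta laws posteriors, although they ignore the triggering function.

We also consider one variant. Let $\bar S$ be the set of arms that $S$ can trigger under some outcome vector, and let $\bar K=\max_S|\bar S|$. *Thinned CTS* draws one arm uniformly from $\bar S(t)$ and performs step 3 only for that arm, if it was triggered.

## 4 REGRET ANALYSIS

### 4.1 Main Theorems

Assumptions 1–3 are in force throughout.

**Theorem 1 (characterization).**

(a) If all kernels are consistent, CTS has regret $O(\log T)$. Every kernel that is not consistent has a test instance on which CTS has regret $\Omega(T^a)$ for some $a>0$.

(b) If all kernels are subconsistent and $r$ is monotone, CTS has regret $O(\log T)$. For $\mathcal X=\{0,1\}$, every kernel that is not subconsistent has a monotone test instance on which CTS has regret $\Omega(T^a)$ for some $a>0$.

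(c) Every kernel that is not unbiased has a monotone test instance on which CTS has regret $\Omega(T)$.

The exponent is governed by the likelihood ratio that CTS implicitly assigns to one round. For $\lambda\in[0,1]^m$, define
$$\ell_i(\lambda_i)=\begin{cases}\lambda_i/\mu_i&\text{if }Y_i=1,\\(1-\lambda_i)/(1-\mu_i)&\text{if }Y_i=0,\end{cases}\qquad L(\lambda)=\prod_{i\in S'}\ell_i(\lambda_i).$$
The denominator that occurs is almost surely positive. For an unbiased kernel, let
$$\gamma_S=\max\{g\in(0,1]:\ \mathbb E_S[L(\lambda)^g]\le1\text{ for all }\lambda\in[0,1]^m\},$$
where $\mathbb E_S$ refers to one play of $S$. Define $\gamma_S^\downarrow$ in the same way, using only $\lambda\le\mu$. By Lemma 1(a) below, Jensen's inequality and continuity, the admissible $g$ form a nonempty interval $(0,\gamma_S]$, and likewise for $\gamma_S^\downarrow$.

**Theorem 2 (upper bound).** Suppose that all kernels are unbiased. Let $\gamma=\min_S\gamma_S$ and $\varepsilon=\min\{1,\Delta_{\min}/(4B\tilde K)\}$. Then, for a universal constant $\alpha$, CTS satisfies
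$$\mathrm{Reg}(T)\le\sum_{i=1}^m\frac{8B^2(2+\log2\tilde K)\log(3^mT)}{p_i\Delta_i}+\alpha\,\frac{m^4}{p^{*2}}\Big(\frac5\varepsilon\Big)^{4\tilde k^*+7}\Delta_{\max}\,T^{1-\gamma}.$$
If $r$ is monotone, one may take $\gamma=\min_S\gamma_S^\downarrow$. Under the TPM condition, $p_i$ may be replaced by $1$ in the sum.

When $\gamma=1$, the second term is constant in $T$. The first term then has the logarithmic dependence on $\tilde K$ stated in [10].

**Theorem 3 (lower bound).** Let $\kappa_S$ be unbiased and fix $D$. For every $g\in(\gamma_S,1)$, there is a test instance with these outcomes on which CTS has regret $\Omega(T^{1-g})$. If $g>\gamma_S^\downarrow$, the instance can be chosen monotone.

Thus $1-\gamma_S$ is exactly the supremum of the regret exponent over rewards, and $1-\gamma_S^\downarrow$ is the supremum over monotone rewards.

Call a policy *uniformly good* if its regret is $o(T^a)$ for every $a>0$ and every product distribution.

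**Theorem 4 (cost of inconsistency).**

(a) If all kernels are unbiased, thinned CTS satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\bar K\sum_{i=1}^m\frac{8B^2(2+\log2\tilde K)}{p_i\Delta_i}.$$

(b) Let $n\ge2$ and let $k$ be a positive multiple of $4$. There is a problem with unbiased kernels, monotone linear $r$, $m=n(k+1)$, $\tilde K=\bar K=k+1$ and $B=p^*=1/4$ that has the following property. For every small enough $\Delta>0$, there is a product distribution with all positive gaps equal to $\Delta$ under which every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{m\tilde K}{1350\,\Delta}.$$

With consistent kernels and the same $r$ and $p_i^S$, Theorem 2 gives the coefficient $O(m\log\tilde K/\Delta)$. Inconsistency can therefore cost a factor of order $\tilde K/\log\tilde K$. On the problems in (b), thinned CTS is optimal up to $O(\log\tilde K)$.

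### 4.2 Preliminaries for the Proof

Let $M_i(t)$ count the rounds $s<t$ with $i\in\tilde S(s)$, and let $N_i(t)$ count those with $i\in S'(s)$. Let $\hat\mu_i(t)$ be the average of the $Y_i(s)$ observed before round $t$, and let $\bar\mu_i(t)$ be the posterior mean. When $N_i(t)\ge1$, we have $|\bar\mu_i(t)-\hat\mu_i(t)|\le1/(N_i(t)+2)$. Put $\eta=\varepsilon/8$.

We treat the general and monotone cases together, using these sets:

| Case | $\Lambda_i$ | $G_i$ |
|---|---|---|
| General | $[0,1]$ | $[0,1]\cap[\mu_i-\varepsilon,\mu_i+\varepsilon]$ |
| Monotone | $[0,\mu_i]$ | $[0,1]\cap[\mu_i-\varepsilon,1]$ |

Let $V_i(t)$ be the reciprocal of the posterior mass of $G_i$ at the start of round $t$, and let $V(t)=\prod_{i\in\tilde S^*}V_i(t)$. Define the events
$$\begin{aligned}
\mathcal B(t)&=\{\exists i\in\tilde S(t):|\bar\mu_i(t)-\mu_i|>\varepsilon\},\\
\mathcal C(t)&=\Big\{\sum_{i=1}^m(N_i(t)+3)(\theta_i(t)-\bar\mu_i(t))^2>\log(3^mT)\Big\},\\
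\mathcal O(t)&=\{r(S(t),\theta(t))\ge r^*-B\tilde K\varepsilon\}.
\end{aligned}$$

Round $t$ is *optimistic* if $\mathcal O(t)$ holds. If $\theta_i\in G_i$ for all $i\in\tilde S^*$, then $r(S^*,\theta)\ge r^*-B\tilde K\varepsilon$ by Assumption 3. In the monotone case, first replace $\theta$ by the coordinatewise minimum of $\theta$ and $\mu$. Hence
$$\Pr[\mathcal O(t)\mid\text{history before round }t]\ge1/V(t).\tag{1}$$

### 4.3 Regret Decomposition

We have
$$\mathrm{Reg}(T)\le\Delta_{\max}(R_1+R_2)+R_3+\Delta_{\max}R_4,\tag{2}$$
where, with all sums over $t\le T$,
$$R_1=\sum_t\Pr[\mathcal B(t)],\qquad R_2=\sum_t\Pr[\mathcal C(t)],\qquad R_4=\sum_t\Pr[\neg\mathcal O(t)],$$
$$R_3=\mathbb E\sum_t\Delta_{S(t)}\,\mathbb I\{\mathcal O(t)\wedge\neg\mathcal B(t)\wedge\neg\mathcal C(t)\}.$$
Unbiasedness suffices for the first three terms. The joint law of the triggered set matters only in $R_4$.

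### 4.4 Facts and Lemmas

**Fact 1** (Marchal and Arbel [18]). If $\theta\sim\mathrm{Beta}(a,b)$, then $\Pr[|\theta-\mathbb E\theta|>x]\le2e^{-2(a+b+1)x^2}$ for all $x>0$.

**Fact 2** (Ville's inequality). A nonnegative supermartingale $(W_t)_{t\ge1}$ satisfies $\Pr[\sup_tW_t\ge x]\le\mathbb EW_1/x$.

The following lemmas are proved in the supplemental document. All three assume unbiased kernels.

**Lemma 1.**

(a) $\gamma_S^\downarrow\ge\gamma_S\ge1/\max\{1,|\tilde S\setminus S|\}$.

(b) If $\kappa_S$ is consistent, then $\gamma_S=1$ for every $D$. If it is subconsistent, then $\gamma_S^\downarrow=1$ for every $D$.

(c) If $\kappa_S$ is not consistent, then $\gamma_S<1$ for some $D$. If $\mathcal X=\{0,1\}$ and $\kappa_S$ is not subconsistent, then $\gamma_S^\downarrow<1$ for some $D$.

**Lemma 2.** For every arm $i$ and all $n,x>0$,
$$\Pr[\exists t:N_i(t)\ge n,\ |\hat\mu_i(t)-\mu_i|>x]\le2e^{-2nx^2},$$
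$$\Pr[\exists t:M_i(t)\ge n,\ N_i(t)<p^*n/2]\le e^{-p^*n/8}.$$

**Lemma 3.** For all $x>0$, we have $\Pr[\sup_tV(t)>x]\le(5/\varepsilon)^{4\tilde k^*}x^{-\gamma(1+\eta)}$.

### 4.5 Main Proof of Theorem 2

If $\xi_t\ge0$ is determined by the history before round $t$, then
$$p_i\,\mathbb E\sum_t\mathbb I\{i\in\tilde S(t)\}\xi_t\le\mathbb E\sum_tp_i^{S(t)}\xi_t=\mathbb E\sum_t\mathbb I\{i\in S'(t)\}\xi_t.\tag{3}$$
Each value of $N_i(t)$ occurs at most once among the rounds counted on the right.

#### 4.5.1 Bounding $R_1$

By (3),
$$R_1\le\sum_i\frac1{p_i}\sum_{n\ge0}\Pr[\exists t:N_i(t)=n,\ |\bar\mu_i(t)-\mu_i|>\varepsilon].$$
At most $3/\varepsilon$ values of $n$ are below $2/\varepsilon$. For the others, the event implies $|\hat\mu_i(t)-\mu_i|>\varepsilon/2$, so Lemma 2 bounds its probability by $2e^{-n\varepsilon^2/2}$. Therefore $R_1\le7m/(p^*\varepsilon^2)$.

#### 4.5.2 Bounding $R_2$

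Given the history, the variables $\exp((N_i(t)+3)(\theta_i(t)-\bar\mu_i(t))^2)$ are independent. By Fact 1, each has mean at most $1+\int_1^\infty2y^{-2}dy=3$. Markov's inequality gives $\Pr[\mathcal C(t)]\le1/T$, so $R_2\le1$.

#### 4.5.3 Bounding $R_3$

Consider a round counted in $R_3$ in which $S=S(t)$ is suboptimal, and drop $t$ from the notation. Let $\omega_i=1$ in general and $\omega_i=p_i^S$ under the TPM condition. The events $\mathcal O$ and $\neg\mathcal B$ give
$$B\sum_{i\in\tilde S}\omega_i|\theta_i-\bar\mu_i|\ge\Delta_S-2B\tilde K\varepsilon\ge\Delta_S/2.$$
Put $C=4B^2\log(3^mT)$ and $u_i=C/(\Delta_S^2(N_i+3))$. By the Cauchy–Schwarz inequality and $\neg\mathcal C$, we have $\sum_{i\in\tilde S}\omega_i^2u_i\ge1$.

The arms with $u_i<1/(2\tilde K)$ contribute at most $1/2$ to this sum. Summing over the remaining arms,
$$\tfrac12\le\sum\min\{\omega_i^2u_i,1\}\le\sum\omega_i\min\{u_i,\sqrt{u_i}\}.$$
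Since $\Delta_S\ge\Delta_i$, it follows that $\Delta_S\le2\sum_{i\in\tilde S}\omega_if_i(N_i+3)$, where
$$f_i(x)=\min\Big\{\frac C{\Delta_ix},\sqrt{\frac Cx}\Big\}\,\mathbb I\Big\{x\le\frac{2\tilde KC}{\Delta_i^2}\Big\}.$$
This function is nonincreasing, and $\int_0^\infty f_i=C(2+\log2\tilde K)/\Delta_i$. By (3),
$$R_3\le\sum_i\frac{2C(2+\log2\tilde K)}{p_i\Delta_i}.$$
Under the TPM condition only the equality in (3) is needed, so $p_i$ disappears.

#### 4.5.4 Bounding $R_4$

Fix $t\ge2$ and let $n=\lceil27\log(mt)/(p^*\varepsilon^2)\rceil$. Let $\mathcal E$ be the event that $|\theta_i(s)-\mu_i|\le\varepsilon$ for all $i$ and all $s\le t$ with $M_i(s)\ge n$.

If $N_i(s)\ge p^*n/2$, then $|\bar\mu_i(s)-\hat\mu_i(s)|\le\varepsilon/3$. Apply both parts of Lemma 2, and apply Fact 1 in each round, with deviations $\varepsilon/3$. This gives
$$\Pr[\neg\mathcal E]\le m(1+2+2t)(mt)^{-3}\le4t^{-2}.$$

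Suppose that $\mathcal E$ holds and that more than $mn$ rounds before $t$ are optimistic. At most $mn$ rounds $s$ have an arm $i\in\tilde S(s)$ with $M_i(s)<n$. So some optimistic round $s<t$ has $M_i(s)\ge n$ for all $i\in\tilde S(s)$. Then
$$r(S(s),\mu)\ge r^*-2B\tilde K\varepsilon>r^*-\Delta_{\min},$$
which shows that $S(s)$ is optimal. Applying $\mathcal E$ at round $t$ gives
$$r(S(t),\theta(t))\ge r(S(s),\theta(t))\ge r^*-B\tilde K\varepsilon.$$
Hence round $t$ is optimistic.

It remains to bound the probability that at most $mn$ earlier rounds are optimistic. By (1) and $1-e^{-1}\ge1/2$,
$$\mathbb E\exp\sum_{s<t}\Big(\frac1{2V(s)}-\mathbb I\{\mathcal O(s)\}\Big)\le1.$$
Take $x=t/(8mn)$. The probability that $\sup_sV(s)\le x$ and at most $mn$ rounds before $t$ are optimistic is then at most
$$e^{mn-(t-1)/(2x)}\le e^{-mn}\le t^{-2}.$$
Together with Lemma 3, this yields
$$\Pr[\neg\mathcal O(t)]\le5t^{-2}+(5/\varepsilon)^{4\tilde k^*}(8mn/t)^{\gamma(1+\eta)}.$$

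We have $n\le29\log(mt)/(p^*\varepsilon^2)$ and $\log(mt)\le(3/\eta)\,m\,t^{\eta/3}$. Hence $8mn/t\le At^{\eta/3-1}$ with $A=5568\,m^2/(p^*\varepsilon^3)$. Because $(1-\eta/3)(1+\eta)\ge1+\eta/2$,
$$(8mn/t)^{\gamma(1+\eta)}\le A^2\,t^{-\gamma(1+\eta/2)}.$$
By concavity of $y\mapsto y^\gamma$,
$$\sum_{t\le T}t^{-\gamma(1+\eta/2)}\le T^{1-\gamma}(1+2/\eta)^\gamma\le17\,T^{1-\gamma}/\varepsilon.$$
We conclude that $R_4\le6+17A^2\varepsilon^{-1}(5/\varepsilon)^{4\tilde k^*}T^{1-\gamma}$.

#### 4.5.5 Summing the Bounds

Substitute the four bounds into (2). The bound on $R_3$ is the first term of Theorem 2, and the second term absorbs the other three. ∎

### 4.6 Proof of Theorem 3

We find a rare run of observations that misleads CTS, and then choose a reward under which this run stops CTS from playing $S$.

**The misleading observations.** Choose $\lambda$ with $\phi:=\mathbb E_SL(\lambda)^g>1$, taking $\lambda\le\mu$ in the monotone case. Let $J=\{i\in\tilde S:0<\mu_i<1\}$. Setting $\lambda_i=\mu_i$ outside $J$ does not decrease $\phi$. By continuity we may also assume that $0<\lambda_i<1$ on $J$.

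Let $P$ be the law of the observation $(S',Y_{S'})$ from one play of $S$. It has finite support. Define the tilted law $Q=L(\lambda)^gP/\phi$. For $i\in J$, define the concave function
$$\psi_i(x)=Q[i\in S',Y_i=1]\log\frac x{\mu_i}+Q[i\in S',Y_i=0]\log\frac{1-x}{1-\mu_i}.$$
Then
$$\mathrm{KL}(Q\|P)=g\sum_{i\in J}\psi_i(\lambda_i)-\log\phi.\tag{4}$$

**The reward.** Put $w_i=-\psi_i'(\mu_i)$ for $i\in J$. In the monotone case, delete from $J$ every arm with $w_i\le0$. Such an arm has $\psi_i(\lambda_i)\le-w_i(\lambda_i-\mu_i)\le0$, so deleting it does not decrease the sum in (4).

Set $w_i=0$ outside $J$, and let $\psi(\theta)=\sum_{i\in J}\psi_i(\theta_i)$. In both cases $\mathrm{KL}(Q\|P)<g\psi(\lambda)$. Choose $\delta>0$ such that
$$\mathrm{KL}(Q\|P)+\delta\le g\beta,\qquad\text{where }\beta:=\psi(\lambda)-4\delta.$$
In particular, $\beta>0$. Let $S$ pay $w\cdot X$ and let the idle super arm pay $w\cdot\mu-\delta$. Then $S$ is optimal and the gap is $\delta$.

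**The probability of being misled.** Choose a closed box $U\subset(0,1)^J$ of volume $v>0$ on which $\psi\ge\psi(\lambda)-\delta$. Draw in advance the independent observations $o_1,o_2,\dots$ that successive plays of $S$ will return. Let $\psi^{(n)}$ be $\psi$ with $Q$ replaced by the empirical law of $o_1,\dots,o_n$. Let $\mathcal E_n$ be the event that
$$\inf_U\psi^{(n)}\ge\psi(\lambda)-2\delta,\qquad\|\nabla\psi^{(n)}(\mu)+w\|_1\le\delta,\qquad\sum_{j\le n}\log\frac{Q(o_j)}{P(o_j)}\le ng\beta.$$
By the law of large numbers, $Q^{\otimes n}[\mathcal E_n]\to1$. The third condition then gives $\Pr[\mathcal E_n]\ge\frac12e^{-ng\beta}$ for large $n$.

**The resulting regret.** After exactly $n$ plays of $S$, the posterior density of $\theta_J$ is proportional to $e^{n\psi^{(n)}}$. CTS plays $S$ only if $w\cdot(\theta-\mu)\ge-\delta$. On $\mathcal E_n$, concavity shows that every such $\theta$ satisfies
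$$\psi^{(n)}(\theta)\le\nabla\psi^{(n)}(\mu)\cdot(\theta-\mu)\le2\delta.$$
The normalizing constant is at least $ve^{n(\psi(\lambda)-2\delta)}$. So, in any round that begins with exactly $n$ past plays of $S$, the probability of playing it again is at most $e^{-n\beta}/v$.

Take $n=\lceil\log(2T/v)/\beta\rceil$. Given $\mathcal E_n$, a union bound shows that with probability at least $1/2$, CTS plays $S$ at most $n$ times in $T$ rounds. For large $T$,
$$\mathrm{Reg}(T)\ge\tfrac14\,\delta\,(T-n)\,e^{-g\beta}(2T/v)^{-g}=\Omega(T^{1-g}).\qquad∎$$

### 4.7 Proof of Theorem 1

The upper bounds follow from Theorem 2 and Lemma 1(b). For unbiased kernels, the lower bounds follow from Theorem 3 and Lemma 1(c). Only part (c) remains.

Choose $y,z$ that differ only at $i$ and satisfy $\Pr[i\in S'\mid y]\ne\Pr[i\in S'\mid z]$. Let $D$ be uniform on $\{y,z\}$, which is a product distribution. Then $p_i^S>0$ and $\nu:=\mathbb E[Y_i\mid i\in S']\ne\mu_i$. Let $S$ pay $X_i$, and let the idle super arm pay $(\mu_i+\nu)/2\in(0,1)$.

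Between two plays of $S$, its selection probability is a positive constant. So $S$ is almost surely played infinitely often, and the posterior of arm $i$ converges to the point mass at $\nu$. Since $\nu$ and $\mu_i$ lie on opposite sides of the idle reward, the probability of a suboptimal choice tends to $1$. ∎

### 4.8 Differences from the Analysis in [9]

Lemma 3 of [9] relies on an estimate from [5] that bounds the expectation of a product over arms by a product of one-arm bounds. A conditioning issue in that estimate was noted and repaired in [6] for the setting without triggering. With outcome-dependent triggering there is a further obstacle, since the observed samples of different arms need not be independent. Section 5.1 shows that the logarithmic bound itself can then fail.

Our Lemma 3 avoids the factorization. It bounds the whole product by one mixture of likelihood ratios, following the method of mixtures [19]. Section 4.5.4 then argues in terms of elapsed time, in the spirit of [4].

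The treatment of $R_3$ uses known ideas. It exploits the independence of the posterior samples as in [6, 10], and discards small errors as in [8].

## 5 EXAMPLES

In each example outcomes are binary, and $S$ consists of one auxiliary arm with outcome $0$. It triggers some of $k\ge2$ further arms, indexed by $[k]$.

### 5.1 Equal Triggering Probabilities, Different Regret

Flip a fair coin $\xi\in\{0,1\}$ and trigger the arms with $X_i=\xi$. Each arm is triggered with probability $1/2$ for every outcome vector.

Let $\mu_i=1/2$ and $\lambda_i=(1-u_i)/2$ with $u_i\in[-1,1]$. With $f(x)=(1+x^g)/2$,
$$\mathbb E_SL(\lambda)^g=\tfrac12\prod_if(1+u_i)+\tfrac12\prod_if(1-u_i).$$
Put $h=f^k$, so that $h''(1)=\frac{kg}4((k+1)g-2)$. If $g>2/(k+1)$, the expectation exceeds $1$ when all $u_i$ equal a small $u>0$.

If $g=2/(k+1)$, then $h'(x)=\frac{kg}2\cosh^{k-1}(\frac g2\log x)$. Hence $h'(1+u)\le h'(1-u)$ for $0\le u<1$, and so $h(1+u)+h(1-u)\le2$ for $|u|\le1$. The inequality $\prod_if(x_i)\le\frac1k\sum_ih(x_i)$ now bounds the expectation by $1$. Therefore
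$$\gamma_S=\gamma_S^\downarrow=\frac2{k+1}.$$

When the proof of Theorem 3 is applied with equal $u_i$, symmetry makes the weights $w_i$ equal and positive. After rescaling, $r(S,\theta)=\frac12\sum_i\theta_i$. CTS depends on the reward only through $r$, so we may take the reward of $S$ to be *the sum of the observed outcomes in $[k]$*. For each $a<(k-1)/(k+1)$, some idle reward then gives CTS regret $\Omega(T^a)$.

This instance has independent arms, $p^*=1/2$ and a monotone reward that satisfies the TPM condition. CUCB has logarithmic regret on it by [8, Theorem 1].

If each arm is instead triggered by its own fair coin, then $r$ and all triggering probabilities are unchanged under every $D$, and CTS has logarithmic regret. Triggering probabilities therefore do not determine even the order of the regret of CTS.

### 5.2 The Largest Exponent

A disjunctive cascade reveals an item when all *earlier* items fail. Suppose instead that an arm is triggered when all *other* arms have outcome $0$. This kernel is unbiased. With $\mu_i=1-q$ and $\lambda_i=1-2q$, as $q\to0$,
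$$\begin{aligned}\mathbb E_SL(\lambda)^g-1&=q^k(2^{kg}-1)+k(1-q)q^{k-1}\Big[\Big(\frac{1-2q}{1-q}\Big)^g-1\Big]\\&=q^k\big(2^{kg}-1-kg+o(1)\big).\end{aligned}$$
For $g>1/k$, this is positive when $q$ is small. Hence Lemma 1(a) is sharp. The supremum of the regret exponent over unbiased kernels with $k$ probabilistically triggered arms is $1-1/k$.

### 5.3 Rings

Place the arms on a cycle, and trigger arm $i$ exactly when $X_{i-1}=1$. Then $F_S(y,z)$ counts the fixed points of the composition of the $k$ maps $0\mapsto y_i$, $1\mapsto z_i$. This gives
$$F_S(y,z)=1+\prod_{i=1}^k(z_i-y_i).$$
The kernel is never consistent, and it is subconsistent exactly when $k$ is odd. By Theorem 1, *CTS has logarithmic regret on all monotone instances built from this ring if and only if the ring has odd length*. With signed rewards, every ring admits polynomial regret.

Circular dependence is not always harmful. For $k=3$, trigger arm $i$ exactly when $X_{i-1}=1$ and $X_{i+1}=0$. Up to relabeling, this is the deterministic non-causal process discussed in [13]. Each arm's triggering depends on both other arms, so none of the three can be placed first. Yet the kernel is unbiased and triggers at most one of them. It is consistent by (C2), and CTS has logarithmic regret for every Lipschitz reward.

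## 6 CONCLUSION

For independent arms, CTS can safely ignore a triggering function exactly when that function is logically consistent. This condition is strictly weaker than sequential triggering, and strictly stronger than the unbiasedness that suffices for CUCB with monotone rewards. For unbiased kernels, a moment condition on a single round gives the worst regret exponent.

Two extensions remain open. Our converse for monotone rewards is proved only for binary outcomes. Also, the general test instances may reward unobserved outcomes, as the model permits. Section 5.1 avoids this, but we have not proved the full characterization for rewards restricted to observed outcomes.

## A SUPPLEMENTAL DOCUMENT

### A.1 Additional Facts

**Fact 3** (change of measure [1, 20]). Suppose that two instances differ only in the feedback law of one action, which is $P$ in the first and $P'$ in the second. Suppose that this action is suboptimal in the first instance and uniquely optimal in the second. If a policy has regret $o(T^a)$ on both for every $a>0$, then in the first it plays the action at least $(1-o(1))\log T/\mathrm{KL}(P\|P')$ times in expectation.

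### A.2 Proof of Lemma 1

**(a)** Let $d=\max\{1,|\tilde S\setminus S|\}$. For $i\in\tilde S\setminus S$, let $U_i=\ell_i(\lambda_i)$ if $i\in S'$, and $U_i=1$ otherwise.

We have $\mathbb E\ell_i(\lambda_i)\le1$, and $\Pr[i\in S'\mid X]$ does not depend on $X_i$. Hence $\mathbb E[U_i\mid X_S,Y_S]\le1$. Hölder's inequality gives $\mathbb E[\prod_iU_i^{1/d}\mid X_S,Y_S]\le1$. By independence and Jensen's inequality,
$$\mathbb E_SL(\lambda)^{1/d}\le\mathbb E\prod_{i\in S}\ell_i(\lambda_i)^{1/d}\le1.$$
The inequality $\gamma_S^\downarrow\ge\gamma_S$ is immediate from the definitions.

**(b)** If $\mu_i\in\{0,1\}$, then $\ell_i\le1$ almost surely. For such arms we may assume $\lambda_i=\mu_i$, and we put $c_i=0$. For the other arms, put $c_i=(\lambda_i-\mu_i)/(\mu_i(1-\mu_i))$. Then
$$\mathbb E[\ell_i(\lambda_i)\mid X_i=x]=1+c_i(x-\mu_i).\tag{5}$$
This is the density, with respect to $D_i$, of a probability measure $D_i^\lambda$.

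Let the pairs $(y_i,z_i)$ be independent across $i$, with $y_i\sim D_i$ and $z_i\sim D_i^\lambda$ coupled in any way. Then
$$\mathbb E_SL(\lambda)=\sum_A\int\kappa_S(A\mid x)\prod_{i\in A}D_i^\lambda(dx_i)\prod_{i\notin A}D_i(dx_i)=\mathbb EF_S(y,z).\tag{6}$$
For a consistent kernel, this equals $1$.

If $\lambda\le\mu$, the density (5) is nonincreasing, so $D_i$ stochastically dominates $D_i^\lambda$. The quantile coupling then has $z\le y$. For a subconsistent kernel, (6) is therefore at most $1$.

**(c)** Suppose that $F_S(y,z)\ne1$ for some fixed $y,z$, and let $J=\{i:y_i\ne z_i\}$. Let $D_i$ give mass $1-\delta$ to $y_i$ and mass $\delta$ to $z_i$, where $0<\delta<1$. Then $0<\mu_i<1$ on $J$. Consider the multilinear polynomial
$$\Phi(c)=\mathbb E_S\prod_{i\in S'\cap J}(1+c_i(X_i-\mu_i)),\qquad c\in\mathbb R^J,$$
which has $\Phi(0)=1$.

At $c_i=1/(\mu_i-y_i)$, the measure $(1+c_i(x-\mu_i))D_i(dx)$ is the unit mass at $z_i$. At this point $\Phi(c)=\mathbb E_{X\sim D}F_S(X,z)$, which tends to $F_S(y,z)\ne1$ as $\delta\to0$. Fix $\delta$ small enough that $\Phi$ is not constant.

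A multilinear polynomial is determined by its values on $\{-1,1\}^J$, and their average is its value at $0$. Hence $\Phi(c)>1$ for some $c\in\{-1,1\}^J$. Put $\lambda_i=\mu_i+c_i\mu_i(1-\mu_i)\in[0,1]$ on $J$, and $\lambda_i=\mu_i$ elsewhere. By (5), $\mathbb E_SL(\lambda)=\Phi(c)>1$, so $\gamma_S<1$.

For the second claim, the kernel is unbiased but not subconsistent, so there are binary vectors $z\le y$ with $F_S(y,z)>1$. Use Bernoulli outcomes with $\mu_i=\delta+(1-2\delta)y_i$, and let $\lambda_i=\delta+(1-2\delta)z_i$, where $0<\delta<1/2$. Then $\lambda\le\mu$ and $D_i^\lambda=\mathrm{Bernoulli}(\lambda_i)$. As $\delta\to0$, the value of (6) tends to $F_S(y,z)>1$. Hence $\gamma_S^\downarrow<1$ for small $\delta$. ∎

### A.3 Proof of Lemma 2

Condition on the history, on $S(t)$ and on $i\in S'(t)$. By unbiasedness and independence, $Y_i(t)$ is then Bernoulli with mean $\mu_i$. Hoeffding's lemma shows that the two processes
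$$\exp\big(\pm4xN_i(t)(\hat\mu_i(t)-\mu_i)-2x^2N_i(t)\big)$$
are supermartingales starting at $1$. On the first event, one of them reaches $e^{2nx^2}$.

Whenever $i\in\tilde S(t)$, arm $i$ is triggered with conditional probability at least $p^*$. So $2^{-N_i(t)}e^{p^*M_i(t)/2}$ is also a supermartingale starting at $1$. On the second event, it reaches $e^{p^*n(1-\log2)/2}\ge e^{p^*n/8}$. Fact 2 gives both bounds. ∎

### A.4 Proof of Lemma 3

Let $L_{i,t}(\lambda_i)$ be the product of $\ell_i(\lambda_i)$ over the observations of arm $i$ before round $t$. We first prove that, almost surely,
$$V_i(t)^{\gamma(1+\eta)}\le(4/\varepsilon)^4\Big(1+\int_{\Lambda_i}L_{i,t}(\lambda_i)^\gamma\,d\lambda_i\Big).\tag{7}$$
Drop $i$ and $t$ from the notation, and put $\hat\mu=\mu$ if $N=0$. The posterior density is nondecreasing to the left of $\hat\mu$ and nonincreasing to its right.

**Case 1: $|\hat\mu-\mu|\le\varepsilon/2$, or we are in the monotone case and $\hat\mu>\mu$.** Here $G$ contains all points of $[0,1]$ within $\varepsilon/2$ of $\hat\mu$. On each side of $\hat\mu$, these points carry at least a fraction $\varepsilon/2$ of the mass on that side. Thus $V\le2/\varepsilon$, and (7) holds.

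**Case 2: otherwise.** Now $|\hat\mu-\mu|>\varepsilon/2$, which almost surely forces $0<\mu<1$. The segment between $\hat\mu$ and $\mu$ lies in $\Lambda$.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Put $I=N\,\mathrm{kl}(\hat\mu,\mu)$ and $x_u=\hat\mu+u(\mu-\hat\mu)$. By convexity, $N\,\mathrm{kl}(\hat\mu,x_u)\le uI$ for $u\in[0,1]$.

The integral of the likelihood over $[0,1]$ is at most its maximum. So the posterior density at $x$ is at least $e^{-N\,\mathrm{kl}(\hat\mu,x)}$. The points of the segment at distance between $\varepsilon/4$ and $\varepsilon/2$ from $\mu$ belong to $G$, and they have $u\le1-\varepsilon/4=1-2\eta$. Hence
$$V\le(4/\varepsilon)\,e^{(1-2\eta)I}.$$

On the other hand, $\log L(x_u)=I-N\,\mathrm{kl}(\hat\mu,x_u)\ge(1-\eta)I$ for $u\le\eta$. These points form an interval of length at least $\eta\varepsilon/2=\varepsilon^2/16$. Hence
$$\int_\Lambda L^\gamma\ge(\varepsilon/4)^2e^{\gamma(1-\eta)I}.$$
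Since $\gamma(1+\eta)\le2$ and $(1+\eta)(1-2\eta)\le1-\eta$, the last two displays give (7).

**Combining the arms.** Define
$$W_t=\prod_{i\in\tilde S^*}\Big(1+\int_{\Lambda_i}L_{i,t}(\lambda_i)^\gamma\,d\lambda_i\Big).$$
For each $\lambda\in\prod_i\Lambda_i$, the process $\prod_{i=1}^mL_{i,t}(\lambda_i)^\gamma$ is a supermartingale. Indeed, given the history and $S(t)$, its multiplier in round $t$ has mean $\mathbb E_{S(t)}L(\lambda)^\gamma\le1$.

Because $L_{i,t}(\mu_i)=1$, the process $W_t$ is a mixture of these supermartingales. In each coordinate of $\tilde S^*$, the mixing measure is a unit mass at $\mu_i$ plus Lebesgue measure on $\Lambda_i$. In every other coordinate it is a unit mass at $\mu_i$.

Thus $W_t$ is a nonnegative supermartingale with $W_1\le2^{\tilde k^*}$. By (7), $V(t)^{\gamma(1+\eta)}\le(4/\varepsilon)^{4\tilde k^*}W_t$. The lemma follows from Fact 2 and $2\cdot4^4\le5^4$. ∎

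### A.5 Proof of Theorem 4

**(a)** Thinned CTS is CTS run with kernels that reveal at most one arm. These kernels are unbiased, so they are consistent by (C2) with $A_0=\emptyset$. The sets $\tilde S$ are unchanged, and each $p_i$ decreases by a factor of at most $\bar K$.

The proofs of Lemma 1(b) and of Theorem 2 with $\gamma=1$ do not use $S\subseteq S'$, and they use the reward only through $r$. They therefore apply to the thinned kernels and give the claim.

**(b)** Take $n$ disjoint groups, each consisting of $k=4j$ binary arms and one auxiliary arm with outcome $0$. A super arm is the auxiliary arm of one group. Let $H$ be the number of ones among that group's $k$ arms, and put $\bar H=H-k/2$. The triggering rule is as follows.

- If $|\bar H|\le j$, then with probability $H/k$ trigger a uniformly random $j$-subset of the ones. Otherwise trigger a uniformly random $j$-subset of the zeros.
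- If $|\bar H|>j$, trigger a uniformly random $j$-subset of all $k$ arms.

For every outcome vector, each of the $k$ arms is triggered with probability $j/k=1/4$. So the kernels are unbiased. The reward is the sum of the $j$ revealed outcomes, and $r$ is one quarter of the sum of the $k$ means.

Suppose that the $k$ arms share a mean $\nu$, and let $P_\nu$ be the feedback law. Let $Z$ be the common value of the revealed outcomes in the first case. In the second case, let $Z$ be a separate symbol that records $H$. By symmetry, the law of the feedback given $Z$ does not depend on $\nu$.

At $\nu=1/2$, the score of the outcome vector is $4\bar H$. The Fisher information of $Z$ is therefore $16\,\mathbb E\big[\mathbb E[\bar H\mid Z]^2\big]$. We have $\mathbb E\bar H^2=j$ and $\mathbb E\bar H^4\le3j^2$, and Chebyshev's inequality gives $\Pr[|\bar H|>j]\le j/(j+1)^2\le1/4$.

For $b\in\{0,1\}$, symmetry gives $\Pr[Z=b]\ge3/8$ and
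$$\big|\mathbb E[\bar H\,\mathbb I\{Z=b\}]\big|=\mathbb E[\bar H^2\,\mathbb I\{|\bar H|\le j\}]/k\le1/4.$$
These two values of $Z$ contribute at most $1/3$ to $\mathbb E[\mathbb E[\bar H\mid Z]^2]$. The other values contribute
$$\mathbb E[\bar H^2\,\mathbb I\{|\bar H|>j\}]\le\mathbb E\bar H^4/j^2\le3.$$
So the Fisher information is at most $160/3<54$.

The variable $Z$ takes finitely many values, with probabilities that are polynomial in $\nu$ and positive at $1/2$. Data processing and a Taylor expansion give $\mathrm{KL}(P_{1/2-\delta}\|P_{1/2})\le27\delta^2$ for small $\delta$.

Give one group the mean $1/2$, and give the others the mean $1/2-\delta$ with $\delta=4\Delta/k$. Apply Fact 3 to each suboptimal group, using alternative means that decrease to $1/2$. This yields
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{(n-1)\Delta}{27\delta^2}=\frac{(n-1)k^2}{432\,\Delta}\ge\frac{m\tilde K}{1350\,\Delta},$$
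where the last step uses $n\le2(n-1)$ and $k+1\le5k/4$. ∎
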